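# Matching the proximal and penalty schedules in the proximal augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasible-start proximal augmented Lagrangian method of Adeoye, Latafat and Bemporad increases its proximal stepsize and its penalties along two independent schedules. It also triggers the equality and inequality penalties by separate tests. We ask whether its iterates still converge on convex problems, as they do in Rockafellar's one-parameter method. For schedules of polynomial type with monotone ratio, we give an exact answer. The primal iterates converge on every convex problem with a KKT point if and only if the proximal schedule grows no faster than the penalty schedule. The multipliers converge if and only if the reverse holds. The counterexamples have two variables, and the one for the multipliers has $C^\infty$ data and a Slater point. The positive results need neither a bounded condition number nor summable variation of the underlying metric. Without the proximal term, the time-indexed penalty rule always yields convergent multipliers, whereas the usual multiplicative rule with separate tests can make them cycle.

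**2020 AMS Subject Classification:** Primary 65K05, 90C25; Secondary 47H05, 49M37.

## 1 Introduction

Our subject is the program

$$
\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x):=f_1(x)+f_2(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0, \tag{1.1}
$$

where $h:\mathbb R^n\to\mathbb R^p$ is affine, $f_1$ and the components of $g:\mathbb R^n\to\mathbb R^m$ are convex and continuously differentiable, and $f_2$ is proper, closed and convex.

At iteration $k$, the proximal augmented Lagrangian method (P-ALM) minimizes

$$
\Phi_k(x):=f(x)+\langle\lambda^k,h(x)\rangle+\tfrac{\rho_k}{2}\|h(x)\|^2+\tfrac{1}{2\nu_k}\big(\|[\mu^k+\nu_kg(x)]_+\|^2-\|\mu^k\|^2\big)+\tfrac1{2\gamma_k}\|x-x^k\|^2
$$

and then updates the multipliers $y^k=(\lambda^k,\mu^k)$. Rockafellar [19] identified the case $\gamma_k=\rho_k=\nu_k$ with the proximal point algorithm (PPA). If this common value stays away from zero and a Karush–Kuhn–Tucker (KKT) point exists, then $(x^k,y^k)$ converges, however fast the value grows.

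Adeoye, Latafat and Bemporad [1] separate the three parameters. In their feasible-start method FS-P-ALM, the stepsize $\gamma_k$ is driven by a schedule $\phi_\gamma$. Each penalty jumps to a multiple of a second schedule $\phi$ whenever its own progress test fails. They prove finite termination at an approximate KKT point, even on nonconvex problems, with no relation imposed between $\phi$ and $\phi_\gamma$.

### 1.1 Motivation and contributions

A method designed for nonconvex problems should preferably keep the classical guarantee when the problem happens to be convex. We determine when FS-P-ALM does. For $\phi(k)=(k+1)^\alpha$ and $\phi_\gamma(k)=(k+1)^{\alpha_\gamma}$, with $\alpha,\alpha_\gamma>1$, the table shows exactly which sequences are guaranteed to converge.

| Problem class | $\alpha_\gamma<\alpha$ | $\alpha_\gamma=\alpha$ | $\alpha_\gamma>\alpha$ |
|---|---|---|---|
| All convex problems | only $x^k$ | both | only $y^k$ |
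| Locally Lipschitz gradients, polyhedral $f_2$ | only $x^k$ | both | both |
| Convex quadratic programs | both | both | both |

The thresholds are sharp beyond the scale of powers: a logarithmic mismatch already destroys the guarantee. In [1], $\alpha_\gamma$ is recommended to be close to $1$, while $\alpha$ ranges over $\{1.01,2,4\}$. When $\alpha>\alpha_\gamma$, the multipliers can thus fail to converge on smooth problems. Taking $\phi_\gamma=\phi$ restores Rockafellar's conclusion.

Even this last case is not an instance of the classical theorem. A penalty can lag behind its schedule for arbitrarily long, and the first step that fails its test is still taken with the outdated value. We show that the total effect of these lags is finite.

The time-indexed rule is essential here. Under the standard rule, which multiplies a penalty by $\xi>1$ when its test fails, the multipliers of the non-proximal method (ALM) can cycle on a convex problem with two linear constraints.

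### 1.2 Other related work

The penalty schedule of [1] descends from [7, 8], where the goal is likewise an approximate KKT point. Recent analyses of the convex ALM [2, 6] use a single penalty. Individual penalties go back to Powell [16] and appear in solvers such as [9]. Coordinatewise stepsizes in proximal methods are studied in [20], with a view to the optimality of limit points.

With unequal parameters, P-ALM is a variable metric PPA. The closest convergence theorem we know is that of Li, Sun and Toh [12, Theorem 1]; see also [5, 15]. Up to a scalar factor, it requires metrics that are bounded above and below and whose relative increases are summable. Both requirements can fail for FS-P-ALM, even if $\phi_\gamma=\phi$.

Semidefinite metrics are treated in [11, 13]. The variable metric theorem of [13] assumes that $(M_k+T)^{-1}$ is uniformly Lipschitz, which excludes multiple solutions when $M_k\to0$.

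We use Opial's argument [14] and a perturbed form of the monotonicity of PPA steps [4]. Our counterexamples are in the spirit of those of Bolte and Pauwels [3] for other convex algorithms.

### 1.3 Organization

Section 2 collects the assumptions. Section 3 states the algorithm and the main results, and Section 4 contains the convergence analysis. Section 5 treats the ALM, and Section 6 gives the counterexamples. Two technical proofs are in the appendices.

### 1.4 Notations

For $M\succ0$, we write $\|z\|_M^2=\langle z,Mz\rangle$. The letters $C,c$ denote positive constants independent of the iteration index. A sequence is *negligible* if it is $O(k^{-q})$ for every $q$, and $\eta_k$ denotes a nonnegative negligible sequence. These symbols may change from line to line. We write $a_k\asymp b_k$ if $cb_k\le a_k\le Cb_k$.

## 2 Assumptions and preliminaries

**Assumption 2.1 (Problem).** The data of (1.1) are as described above, and a KKT point exists.

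**Assumption 2.2 (Schedules and tolerances).**

(i) There are $1<a\le b$ such that both $\psi=\phi$ and $\psi=\phi_\gamma$ are positive and satisfy

$$
\Big(\frac{k+2}{k+1}\Big)^a\le\frac{\psi(k+1)}{\psi(k)}\le\Big(\frac{k+2}{k+1}\Big)^b\qquad\text{for all }k\ge0.
$$

(ii) The ratio $\phi_\gamma/\phi$ is monotone.

(iii) The tolerances $\epsilon_k\ge0$ are negligible, for example geometrically decreasing.

Item (i) implies the growth condition of [1]. Items (i) and (ii) hold for all the power schedules suggested there.

Let $Y=\mathbb R^p\times\mathbb R^m_+$ and $\mathcal L(x,y)=f(x)+\langle\lambda,h(x)\rangle+\langle\mu,g(x)\rangle$. The KKT operator

$$
T(x,y)=\partial_x\mathcal L(x,y)\times\big(-(h(x),g(x))+N_Y(y)\big)
$$

is maximally monotone [19]. Its zero set is $Z^\star=X^\star\times Y^\star$, the product of the primal and dual solution sets. With $f_{\rm opt}$ the optimal value, $\mathcal L(x^\star,y)\le f_{\rm opt}\le\mathcal L(x,y^\star)$ for $(x^\star,y^\star)\in Z^\star$ and $y\in Y$. If $\tilde r\in T(\tilde z)$, the subgradient inequalities give

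$$
\mathcal L(\tilde x,y)-\mathcal L(x,\tilde y)\le\langle\tilde r,\tilde z-z\rangle\qquad\text{for all } z=(x,y)\in\operatorname{dom}f_2\times Y. \tag{2.1}
$$

For $M\succ0$, the resolvent $J=(I+M^{-1}T)^{-1}$ is firmly nonexpansive in $\|\cdot\|_M$. Thus $J$ and $I-J$ are nonexpansive, and

$$
\|Jz-z^\star\|_M^2+\|Jz-z\|_M^2\le\|z-z^\star\|_M^2\qquad\text{for all } z^\star\in Z^\star. \tag{2.2}
$$

## 3 The inexact proximal ALM

We study FS-P-ALM with $\xi_1=\xi_2=1$, the configuration tested in [1].

**Algorithm 1 (FS-P-ALM).** Choose a feasible $x^0$, multipliers $y^0\in Y$, $\beta\in(0,1)$, and positive $\rho_0,\nu_0,\gamma_0,\hat\rho,\hat\nu,\hat\gamma,\delta$. Set $E^0=0$. For $k=0,1,\dots$:

1. Find $x^{k+1}$ with $\Phi_k(x^{k+1})\le\inf\Phi_k+\epsilon_k$.
2. Set $\lambda^{k+1}=\lambda^k+\rho_kh(x^{k+1})$, $\mu^{k+1}=[\mu^k+\nu_kg(x^{k+1})]_+$ and $E^{k+1}=\min\{-g(x^{k+1}),\mu^k/\nu_k\}$.
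3. Set $\rho_{k+1}=\rho_k$ if $\|h(x^{k+1})\|_\infty\le\beta\|h(x^k)\|_\infty$, and $\rho_{k+1}=\max\{\rho_k,\hat\rho\phi(k+1)\}$ otherwise.
4. Set $\nu_{k+1}=\nu_k$ if $\|E^{k+1}\|_\infty\le\beta\|E^k\|_\infty$, and $\nu_{k+1}=\max\{\nu_k,\hat\nu\phi(k+1)\}$ otherwise.
5. Set $\gamma_{k+1}=\max\{\delta\|x^{k+1}-x^0\|^2,\hat\gamma\phi_\gamma(k+1)\}$.

This statement differs from [1] in two respects. We omit the restart test, which only selects the starting point of the inner solver. We also measure inner accuracy by the optimality gap, as in [19]. By strong convexity, step 1 holds whenever $\gamma_k\operatorname{dist}^2(0,\partial\Phi_k(x^{k+1}))\le2\epsilon_k$. Our counterexamples use exact minimizers, so neither difference affects them.

**Theorem 3.1 (Convergence of the iterates).** *Let Assumption 2.2 hold, and fix the scalar parameters of Algorithm 1 arbitrarily.*

*(i) Under Assumption 2.1, every cluster point of $(x^k)$ lies in $X^\star$, and every cluster point of $(y^k)$ lies in $Y^\star$.*

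*(ii) The sequence $(x^k)$ converges in every run on every problem satisfying Assumption 2.1 if and only if $\phi_\gamma/\phi$ is bounded.*

*(iii) The sequence $(y^k)$ converges in every such run if and only if $\phi/\phi_\gamma$ is bounded.*

*In (ii) and (iii), the counterexamples have $n=2$, $\inf f>-\infty$, compact $Z^\star$, $y^0=0$ and exact subproblem solutions. In (iii), the data are $C^\infty$, $f_2=0$, and $x^0$ is strictly feasible.*

Part (i) and sufficiency are proved in Section 4, and necessity in Section 6. Additional structure removes one or both restrictions; the proof is in Appendix A.

**Theorem 3.2 (Smooth and quadratic problems).** *Let Assumptions 2.1 and 2.2 hold, with $f_2$ polyhedral.*

*(i) If $\nabla f_1$ and all $\nabla g_i$ are locally Lipschitz, then $(x^k)$ converges.*

*(ii) If $f_1$ is quadratic and $g$ is affine, then $(x^k,y^k)$ converges.*

## 4 Convergence analysis

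Assumptions 2.1 and 2.2 hold throughout this section, and $z^\star\in Z^\star$ is arbitrary. Write $z=(z_1,z_2,z_3)=(x,\lambda,\mu)$ and

$$
(\sigma_{i,k})_{i=1}^3=(\gamma_k,\rho_k,\nu_k),\qquad(\bar\sigma_{i,k})_{i=1}^3=\big(\hat\gamma\phi_\gamma(k),\hat\rho\phi(k),\hat\nu\phi(k)\big).
$$

Let $M_k$ and $\bar M_k$ be block diagonal with blocks $I/\sigma_{i,k}$ and $I/\bar\sigma_{i,k}$, respectively. Define

$$
r^{k+1}=M_k(z^k-z^{k+1}),\qquad d_k=\|z^{k+1}-z^k\|_{M_k}=\|r^{k+1}\|_{M_k^{-1}},\qquad\bar d_k=\|z^{k+1}-z^k\|_{\bar M_k}.
$$

Then $r_2^k=-h(x^k)$ and $r_3^k=E^k$. We say that block $i$ is *reset* at $k$ if $\sigma_{i,k}=\bar\sigma_{i,k}$. For $i\in\{2,3\}$ and large $k$, we have $\sigma_{i,k}\le\bar\sigma_{i,k}$, and

$$
\text{block $i$ not reset at $k$}\ \Longrightarrow\ \sigma_{i,k}=\sigma_{i,k-1}\ \text{ and }\ \|r_i^k\|_\infty\le\beta\|r_i^{k-1}\|_\infty. \tag{4.1}
$$

Finally, let $J_k=(I+M_k^{-1}T)^{-1}$, $\tilde z^{k+1}=J_kz^k$ and $\tilde r^{k+1}=M_k(z^k-\tilde z^{k+1})\in T(\tilde z^{k+1})$. The first lemma is Rockafellar's estimate [19] in the metric $M_k$.

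**Lemma 4.1 (Inexact proximal step).** *We have $\|z^{k+1}-\tilde z^{k+1}\|_{M_k}^2\le2\epsilon_k$ and*

$$
\|z^{k+1}-z^\star\|^2_{M_k}+d_k^2\le(1+\eta_k)\|z^k-z^\star\|^2_{M_k}+\eta_k. \tag{4.2}
$$

*Proof.* The point $\tilde z^{k+1}$ is the saddle point on $\mathbb R^n\times Y$ of

$$
S(x,y)=\mathcal L(x,y)+\tfrac1{2\gamma_k}\|x-x^k\|^2-\tfrac1{2\rho_k}\|\lambda-\lambda^k\|^2-\tfrac1{2\nu_k}\|\mu-\mu^k\|^2.
$$

Moreover, $\Phi_k(x)=\max_{y\in Y}S(x,y)$, and for $x=x^{k+1}$ the maximum is attained at $y^{k+1}$. Strong concavity in $y$, followed by strong convexity in $x$, gives $\Phi_k(x^{k+1})\ge\min\Phi_k+\frac12\|z^{k+1}-\tilde z^{k+1}\|^2_{M_k}$.

Let $R=\|z^k-z^\star\|_{M_k}$. By (2.2), $\tilde z^{k+1}$ lies within $M_k$-distance $R/2$ of $(z^k+z^\star)/2$. The parallelogram law therefore bounds the left side of (4.2) by $2(R/2+\sqrt{2\epsilon_k})^2+R^2/2$. ∎

The metric $M_k$ need not decrease, because step 5 depends on the iterate. We show next that this dependence eventually disappears.

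**Lemma 4.2 (A priori bounds).**

*(i) The sequence $\|z^k-z^\star\|_{M_k}$ is bounded, and $d_k\to0$.*

*(ii) $\gamma_k=\hat\gamma\phi_\gamma(k)$ for all large $k$.*

*Proof.* (i) Put $u_k=\|x^k-x^0\|^2$ and

$$
\chi_k(u)=\int_0^u\frac{ds}{\max\{\delta s,\bar\sigma_{1,k}\}},\qquad B_{i,k}=\frac{\|z_i^k-z_i^\star\|^2}{\sigma_{i,k}},\qquad U_k=\chi_k(u_k)+B_{2,k}+B_{3,k}.
$$

The function $\chi_k$ is concave, and $\chi_k'(u_k)=1/\gamma_k$ for $k\ge1$. Hence $\chi_k(u_{k+1})-\chi_k(u_k)\le(u_{k+1}-u_k)/\gamma_k$. Young's inequality gives

$$
\|x^{k+1}-x^\star\|^2-\|x^k-x^\star\|^2\ge u_{k+1}-u_k-\tfrac12\|x^{k+1}-x^k\|^2-2\|x^0-x^\star\|^2.
$$

Also $B_{1,k}\le C$, since $\gamma_k\ge\delta u_k$. Inserting these facts in (4.2), we obtain

$$
U_{k+1}+\tfrac12d_k^2+\sum_{i=1}^3\Omega_{i,k+1}\le(1+\eta_k)U_k+\eta_k+\frac{C}{\bar\sigma_{1,k}}.
$$

Here $\Omega_{1,k}=\chi_{k-1}(u_k)-\chi_k(u_k)$, and $\Omega_{i,k}=\|z_i^k-z_i^\star\|^2(\sigma_{i,k-1}^{-1}-\sigma_{i,k}^{-1})$ for $i=2,3$. All three are nonnegative. Since $a>1$, the error terms are summable. Thus $U_k$ converges, and $d_k^2$ and $\Omega_{i,k}$ are summable. This proves (i).

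(ii) Call a nonnegative sequence *null on average* if its mean over $K\le k<2K$ tends to zero as $K\to\infty$. Restricting the integral defining $\Omega_{1,k}$ to $s\le\bar\sigma_{1,k-1}/\delta$ gives

$$
\Omega_{1,k}\ge\frac{\min\{\chi_k(u_k),1/\delta\}}{k+1}\ge\frac{c\,\chi_k(u_k)}{k+1}.
$$

Hence $\chi_k(u_k)$ is null on average.

Consider a block $i\in\{2,3\}$. If it is reset finitely often, (4.1) shows that $z_i^k$ and $B_{i,k}$ converge. Otherwise, let $j<j'$ be large consecutive resets. By (4.1), the steps $z_i^{l+1}-z_i^l$ decay geometrically for $j\le l\le j'-2$. Consequently, for $j\le k<j'$,

$$
\|z_i^{j'}-z_i^k\|\le C\sqrt{\bar\sigma_{i,j}}\,(d_j+d_{j'-1}),
\qquad
B_{i,k}\le\frac{2\Omega_{i,j'}}{1-\bar\sigma_{i,j}/\bar\sigma_{i,j'}}+C(d_j+d_{j'-1})^2.
$$

If $[j,j')$ contains $N$ indices of $[K,2K)$, the denominator is at least $1-\frac{j+1}{j'+1}\ge\frac{N}{3K}$. The mean of $B_{i,k}$ over $[K,2K)$ is therefore at most $6\sum_{l>K}\Omega_{i,l}+o(1)$, which tends to zero.

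Subtract from $U_k$ the terms $B_{i,k}$ of the blocks that are reset finitely often. The remainder converges and is null on average, so it tends to zero. In particular, $\chi_k(u_k)\to0$. Since $\delta u_k\ge\bar\sigma_{1,k}$ would imply $\chi_k(u_k)\ge1/\delta$, assertion (ii) follows. ∎

From now on, all indices are large. Thus block 1 is always reset, $M_k$ is nonincreasing, and $\bar M_k\preceq M_k$. The residuals $r^k$ are bounded, while $z^k$ and $\sigma_{i,k}$ grow at most polynomially. Hence $z^k-\tilde z^k$ and $r^k-\tilde r^k$ are negligible in every norm used below.

Call $k$ *exceptional* if some block is reset at $k$ without having been reset in $[k/2,k)$. Put $\kappa_k=\prod_i\sigma_{i,k}/\sigma_{i,k-1}\ge1$.

**Lemma 4.3 (Exceptional indices).**

*(i) Each interval $[K,2K]$ contains at most two exceptional indices.*

*(ii) The sum of $\log\kappa_k$ over the nonexceptional $k\in[K,2K]$ is at most $C$.*

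*(iii) If $k$ is not exceptional, then $\|r^k\|_{\bar M_{2k}^{-1}}\le Cd_{k-1}+\eta_k$ and $d_{k-1}\le C\bar d_{k-1}+\eta_k$.*

*Proof.* (i) Only the first reset of a dual block in $[K,2K]$ can make an index exceptional.

(ii) Just before its first reset at a nonexceptional index of $[K,2K]$, block $i$ has stepsize at least $\bar\sigma_{i,\lceil K/2\rceil}$. At $2K$, its stepsize is at most $\bar\sigma_{i,2K}$. The ratio of these bounds is at most $4^b$.

(iii) Each block was either reset in $[k/2,k)$ or not reset anywhere in $[k/2,k]$. In the first case, $\bar\sigma_{i,2k}\le C\sigma_{i,k-1}$. In the second, $\|r_i^k\|\le C\beta^{k/2}$ by (4.1). Both estimates follow. ∎

The steps of the classical PPA are nonincreasing. The next lemma retains enough of this property.

**Lemma 4.4 (Step control).** *For $2K\le k\le4K$,*

$$
d_k^2\le\frac CK\sum_{j=K}^{2K-1}\bar d_j^{\,2}+\eta_K.
$$

*Proof.* Since $\tilde z^j=J_k(\tilde z^j+M_k^{-1}\tilde r^j)$, we have $\|(I-J_k)\tilde z^j\|_{M_k}\le\|\tilde r^j\|_{M_k^{-1}}$. Nonexpansiveness of $I-J_k$ then gives

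$$
d_k\le\sum_{l=j}^{k-1}d_l+\|r^j\|_{M_k^{-1}}+\eta_k\qquad(k-2\le j\le k). \tag{4.3}
$$

Let $D_k=\max\{d_k,d_{k-1},d_{k-2}\}$. Taking $j=k$ in (4.3) yields $D_k\le\kappa_kD_{k-1}+\eta_k$.

If $k$ is exceptional, we use a different estimate. By Lemma 4.3(i), some $j\in\{k-1,k-2\}$ is not exceptional. For this $j$, (4.3) and Lemma 4.3(iii) give $D_k\le CD_{k-1}+\eta_k$.

By Lemma 4.3(i)–(ii), the product of these factors over $[K,4K]$ is bounded. Thus $D_k\le CD_j+\eta_K$ whenever $K\le j\le k\le4K$.

There are at least $K-8$ indices $j\in[K+2,2K)$ for which none of $j-1,j,j+1$ is exceptional. For each of them, Lemma 4.3(iii) gives $D_j\le C\max\{\bar d_j,\bar d_{j-1},\bar d_{j-2}\}+\eta_K$. Square and average over these $j$. ∎

We now measure distances in the scheduled metric $\bar M_k$ and treat the lag as a perturbation.

**Lemma 4.5 (Perturbed Fejér inequality).** *There are $\pi_k\ge0$ with $\sum_{k=K}^{2K-1}\pi_k\le C\log^2K$ such that*

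$$
\|z^{k+1}-z^\star\|^2_{\bar M_k}+\bar d_k^{\,2}\le\|z^k-z^\star\|^2_{\bar M_k}+\pi_kd_k\|z^{k+1}-z^\star\|_{\bar M_k}+\eta_k.
$$

*Proof.* The left side minus $\|z^k-z^\star\|^2_{\bar M_k}$ equals $2\langle\bar M_k(z^{k+1}-z^k),z^{k+1}-z^\star\rangle$. If $k+1$ is exceptional, take $\pi_k=2$ and use $\bar d_k\le d_k$.

Otherwise, write $\bar M_k(z^{k+1}-z^k)=e-r^{k+1}$, where $e_i=(1-\sigma_{i,k}/\bar\sigma_{i,k})r_i^{k+1}$. Monotonicity of $T$ gives $\langle r^{k+1},z^{k+1}-z^\star\rangle\ge-\eta_k$, so it remains to bound $e$. Each block falls into one of three cases.

- It is reset at $k+1$. Then $1-\sigma_{i,k}/\bar\sigma_{i,k}\le1-\sigma_{i,k}/\sigma_{i,k+1}\le\log\kappa_{k+1}$.
- It is reset in $[k-\log^2k,\,k]$. Then $1-\sigma_{i,k}/\bar\sigma_{i,k}\le C(\log^2k)/k$.
- Neither holds. Then $\|r_i^{k+1}\|\le C\beta^{\log^2k}$ by (4.1), which is negligible.

By Lemma 4.3(iii), $2\|e\|_{\bar M_k^{-1}}\le\pi_kd_k+\eta_k$ with $\pi_k=C(\log\kappa_{k+1}+(\log^2k)/k)$. The bound on the sum follows from Lemma 4.3(i)–(ii). ∎

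Let $w=\phi_\gamma$ if $\phi_\gamma/\phi$ is nonincreasing, and $w=\phi$ otherwise. In both cases, $w(k)\bar M_k$ is nonincreasing.

**Theorem 4.6 (Rescaled distances).** *The sequence $V_k:=\sqrt{w(k)}\,\|z^k-z^\star\|_{\bar M_k}$ converges, and $d_k=O\big((k\,w(k))^{-1/2}\big)$.*

*Proof.* Multiplying Lemma 4.5 by $w(k)$ and using $\bar M_k\preceq C\bar M_{k+1}$ gives

$$
V_{k+1}^2+w(k)\bar d_k^{\,2}\le V_k^2+C\pi_k\sqrt{w(k)}\,d_kV_{k+1}+\eta_k. \tag{4.4}
$$

For large $l$, let $I_l=[2^l,2^{l+1})$ and define

$$
W_l=\Big(1+\max_{k\le2^{l+1}}V_k^2\Big)^{1/2},\qquad S_l=\max_{k\in I_l}\sqrt{w(k)}\,d_k.
$$

Summing (4.4) over initial segments of $I_l$ yields $W_l^2\le W_{l-1}^2+Cl^2S_lW_l+\eta_{2^l}$. Dividing by $W_l$, we get

$$
W_l\le W_{l-1}+Cl^2S_l+\eta_{2^l}. \tag{4.5}
$$

Summing (4.4) over all of $I_l$ and applying Lemma 4.4 with $K=2^l$ yields

$$
S_{l+1}^2\le C2^{-l}\big(W_l^2+l^2S_lW_l\big). \tag{4.6}
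$$

Thus $S_{l+1}\le Cl2^{-l/2}(W_l+S_l)$. Together with (4.5), this gives

$$
W_{l+1}+S_{l+1}\le(1+Cl^32^{-l/2})(W_l+S_l).
$$

Hence $W_l$ is bounded and $S_l=O(l2^{-l/2})$. A second use of (4.6) improves this to $S_l=O(2^{-l/2})$, which is the claimed rate.

Finally, $\sum_k\pi_k\sqrt{w(k)}\,d_k\le C\sum_ll^22^{-l/2}<\infty$. The errors in (4.4) are therefore summable, and $V_k$ converges. ∎

**Proof of Theorem 3.1, part (i) and sufficiency.** For every fixed $z$, Lemmas 4.1 and 4.2 give

$$
|\langle\tilde r^{k+1},\tilde z^{k+1}-z\rangle|\le(d_k+\eta_k)\|\tilde z^{k+1}-z\|_{M_k}\to0.
$$

Taking $z=(x^\star,y)$ in (2.1) shows that $\mathcal L(\tilde x^{k+1},y)\le f_{\rm opt}+o(1)$. By lower semicontinuity, every cluster point $\bar x$ satisfies $\sup_{y\in Y}\mathcal L(\bar x,y)\le f_{\rm opt}$, so $\bar x\in X^\star$. Taking $z=(x,y^\star)$ shows similarly that every cluster point $\bar y$ satisfies $\inf_x\mathcal L(x,\bar y)\ge f_{\rm opt}$, so $\bar y\in Y^\star$.

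Suppose that $\phi_\gamma/\phi$ is bounded. Then $w(k)/\bar\sigma_{1,k}$ has a positive limit, and Theorem 4.6 shows that $(x^k)$ is bounded. Let $\bar x,\hat x$ be cluster points. Apply Theorem 4.6 at $(\bar x,y^\star)$ and at $(\hat x,y^\star)$, and subtract the squares. The dual terms cancel, so $\|x^k-\bar x\|^2-\|x^k-\hat x\|^2$ converges. Its limit equals both $-\|\bar x-\hat x\|^2$ and $\|\bar x-\hat x\|^2$, whence $\bar x=\hat x$.

If $\phi/\phi_\gamma$ is bounded, both dual weights have positive limits, and the same argument applies to $(y^k)$. ∎

**Remark 4.7 (Residual rate).** Let $\phi=\phi_\gamma=(k+1)^\alpha$. Lemma 4.3(iii) and Theorem 4.6 give $\|r^k\|=O(k^{-\alpha-1/2})$ along the nonexceptional indices. Only $O(\log K)$ of the first $K$ indices are excluded.

## 5 The inexact ALM as a limiting case

The method FS-ALM of [1] is Algorithm 1 without the proximal term and step 5. We compare it with the *multiplicative rule*, under which a penalty is multiplied by $\xi>1$ when its own test fails. The latter is the baseline ALM-$\xi$ of [1].

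**Theorem 5.1 (Time-indexed versus multiplicative updates).**

*(i) Let Assumption 2.1 hold, and let $\phi$ and $(\epsilon_k)$ satisfy Assumption 2.2(i) and (iii). Then the multipliers of FS-ALM converge to a point of $Y^\star$.*

*(ii) Fix any $\xi>1$, $\beta\in(0,1)$ and $\rho_0,\nu_0>0$. There is a problem in $\mathbb R^2$, with a coercive Lipschitz convex objective, one linear equality and one linear inequality, on which the exact ALM with the multiplicative rule has an eventually periodic, nonconvergent equality multiplier. The run starts from a feasible point and $y^0=0$.*

*Proof of (i).* Delete block 1 and replace $T$ by $\partial(-G)$, where $G(y)=\inf_x\mathcal L(x,y)$ on $Y$ and $G=-\infty$ elsewhere. The zero set of this operator is $Y^\star$. The minimax identity

$$
\inf\Phi_k=\max_y\big\{G(y)-\tfrac12\|y-y^k\|_{M_k}^2\big\}
$$

holds by [18, Theorem 37.3], and it gives Lemma 4.1 as before; compare [19, Proposition 6].

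Since $M_k$ is now nonincreasing from the start, Lemma 4.2(i) follows directly from (4.2). Lemmas 4.3–4.5 and Theorem 4.6 use only these bounds, (4.1) and maximal monotonicity, so they apply with $w=\phi$. Thus $\|y^k-y^\star\|^2_{\phi(k)\bar M_k}$ converges for every $y^\star\in Y^\star$, and the matrix $\phi(k)\bar M_k$ is constant. Cluster points lie in $Y^\star$ because $\tilde r^k\to0$. Hence $(y^k)$ converges. ∎

Part (ii) is proved in Section 6.4.

## 6 Counterexamples

### 6.1 Setup

In this section, subproblems are solved exactly and $y^0=0$. The first two examples exploit the same mechanism. One variable converges slowly, at the pace of the smaller schedule. It exerts a small force of alternating sign on another variable, which moves at the pace of the larger schedule. The next lemma, proved in Appendix B, supplies the functions needed.

**Lemma 6.1 (Two profiles).** *Let $\psi,\Psi$ satisfy Assumption 2.2(i), with $\Psi/\psi\to\infty$. There are even $C^\infty$ functions $Q,P:\mathbb R\to\mathbb R$ with*

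$$
Q(0)=0,\qquad Q''>0\text{ on }\mathbb R\setminus\{0\},\qquad|P|\le Q,\quad|P'|\le|Q'|,\quad|P''|\le Q'',
$$

*and with the following property. Suppose that positive sequences $q_k,\omega_k$ satisfy, for all large $k$,*

$$
q_k\asymp\omega_k,\qquad0\le\omega_k-\omega_{k+1}\le C\psi(k)Q'(q_{k+1}),\qquad\sum_lQ'(q_l)<\infty. \tag{6.1}
$$

*Then, for each $\varsigma\in\{-1,1\}$ and $A>0$, there are arbitrarily large even $N$ such that*

$$
\varsigma P(q_k)\ge\frac{A}{N\Psi(N)}\qquad(N\le k\le2N). \tag{6.2}
$$

### 6.2 Nonconvergent multipliers

We prove necessity in Theorem 3.1(iii). Let $\phi/\phi_\gamma\to\infty$, and apply Lemma 6.1 with $\psi=\phi_\gamma$ and $\Psi=\phi$. Consider

$$
\operatorname*{minimize}_{(q,t)\in\mathbb R^2}\ \tfrac12(1+t)^2\quad\text{subject to}\quad g_\pm(q,t):=Q(q)\pm\tfrac12P(q)-t\le0.
$$

This problem is convex and $C^\infty$. Its unique solution is the origin, and $Y^\star=\{\mu\ge0:\mu_++\mu_-=1\}$. Start from the strictly feasible point $(1,2Q(1))$.

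Stationarity of the subproblem in $q$ reads

$$
q_k-q_{k+1}=\gamma_k\sum_\pm\mu_\pm^{k+1}\big(Q'\pm\tfrac12P'\big)(q_{k+1}).
$$

The right side is zero or has the sign of $q_{k+1}$, so $0<q_{k+1}\le q_k$.

Suppose that $\mu^k\to\bar\mu$. Then $\bar\mu\in Y^\star$ by Theorem 3.1(i). With Lemma 4.2(ii), this gives $q_k-q_{k+1}\asymp\phi_\gamma(k)Q'(q_{k+1})$ for large $k$. Hence (6.1) holds with $\omega_k=q_k$.

Choose $\varsigma$ with $\bar\mu_{-\varsigma}>0$, and put $m_k=\mu_\varsigma^k-\mu_{-\varsigma}^k$. For large $k$, the update of $\mu_{-\varsigma}$ is not truncated at zero. Therefore

$$
\nu_k\,\varsigma P(q_{k+1})\le m_{k+1}-m_k\le2\nu_k\|E^{k+1}\|_\infty. \tag{6.3}
$$

Take a large $N$ satisfying (6.2) with $A=1$. Then $\|E^k\|_\infty\ge1/(2N\phi(N))$ on $[N,2N]$. Since $E^k$ is bounded and $\beta^{N/2}$ is negligible, the test in step 4 must fail somewhere in $(N,3N/2]$. Thus $\nu_k\ge\hat\nu\phi(N)$ for $k\ge3N/2$. Summing (6.3) gives $m_{2N}-m_{3N/2}\ge\hat\nu/2$ for arbitrarily large $N$, which contradicts the convergence of $\mu^k$. ∎

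### 6.3 Nonconvergent primal iterates

We prove necessity in Theorem 3.1(ii). Let $\phi_\gamma/\phi\to\infty$. We have $\rho_k\le\rho_0+\hat\rho\phi(k)$ and, for $k\ge1$, $\gamma_k\ge\hat\gamma\phi_\gamma(k)$. Hence there is $H>0$, depending only on the algorithm parameters, with $H\gamma_k\ge8$ and $H^2\gamma_k\ge8\rho_k$ for all $k$. Consider

$$
\operatorname*{minimize}_{(s,t)\in\mathbb R^2}\ \tfrac H2t^2-\tfrac14t+F(s,t)\quad\text{subject to}\quad t=0. \tag{6.4}
$$

In both of our choices of $F$, the derivative $q_k=\partial_tF(s_k,t_k)$ exists. It is positive when $t_k>0$ and nonpositive otherwise.

Put $\omega_k=\frac14-\lambda^k$ and $m_k=q_k+Ht_k$. Stationarity in $t$ and the multiplier update give

$$
m_{k+1}+\frac{t_{k+1}-t_k}{\gamma_k}=\omega_{k+1}=\omega_k-\rho_kt_{k+1}. \tag{6.5}
$$

We claim that

$$
t_k>0,\qquad\tfrac12\omega_k\le m_k\le2\omega_k\qquad(k\ge1). \tag{6.6}
$$

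Assume inductively that $\omega_k>0$ and $0\le Ht_k\le2\omega_k$, as is true for $k=0$. By (6.5), $m_{k+1}+(\rho_k+1/\gamma_k)t_{k+1}>0$, so $t_{k+1}>0$. Next,

$$
m_{k+1}\le\omega_{k+1}+\frac{2(\omega_{k+1}+\rho_kt_{k+1})}{H\gamma_k}\le\Big(1+\frac2{H\gamma_k}\Big)\omega_{k+1}+\tfrac14m_{k+1}.
$$

Hence $\omega_{k+1}>0$ and $m_{k+1}\le2\omega_{k+1}$. Finally, $\omega_{k+1}\le m_{k+1}+t_{k+1}/\gamma_k\le2m_{k+1}$. This proves (6.6). It follows that $\omega_k$ decreases and $\sum_kt_k\le1/(4\rho_0)$.

Now apply Lemma 6.1 with $\psi=\phi$ and $\Psi=\phi_\gamma$. Define the closed convex function

$$
F(s,t)=\max_{0\le q\le1}\{qt+sP(q)-Q(q)\}\quad\text{if }|s|\le\tfrac12,\qquad F(s,t)=+\infty\quad\text{otherwise.}
$$

For $|s|<1$, the maximand is strictly concave. The maximum is thus differentiable there, with gradient $(P(q),q)$ at the unique maximizer $q$. This maximizer is zero exactly when $t\le0$, and $t=Q'(q)-sP'(q)$ whenever $0<q<1$.

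The objective of (6.4) is bounded below, since $F\ge0$. Its KKT set is $[-\frac12,\frac12]\times\{0\}\times\{\frac14\}$. Start from the origin.

By (6.6), $0<q_k\le\frac12$, so $t_k\asymp Q'(q_k)\le Cq_k$. Thus $q_k\asymp\omega_k$, and (6.1) holds. Stationarity in $s$ says that $s_{k+1}$ is the projection of $s_k-\gamma_kP(q_{k+1})$ onto $[-\frac12,\frac12]$.

Apply (6.2) with $A=1/\hat\gamma$. Then $\varsigma\gamma_kP(q_{k+1})\ge1/N$ for $N\le k<2N$, whence $s_{2N}=-\varsigma/2$. Both signs occur infinitely often, so $(s_k)$ does not converge. This completes the proof of Theorem 3.1. ∎

For power schedules, an ordinary $\ell_\theta$ norm already causes a more severe failure.

**Proposition 6.2 (Escape from a solution).** *Let $\phi=(k+1)^\alpha$ and $\phi_\gamma=(k+1)^{\alpha_\gamma}$, with $\alpha_\gamma>\alpha>1$. In (6.4), take*

$$
F(s,t)=\|(s,t)\|_\theta-s,\qquad\theta=\frac{2(\alpha_\gamma+1)}{\alpha+\alpha_\gamma+2}\in(1,2).
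$$

*Then $x^0=(1,0)$ is a solution with multiplier $\frac14$, but the run from $(x^0,0)$ satisfies $\|x^k\|\to\infty$.*

*Proof.* Since $\nabla F(1,0)=0$, the first assertion holds. The function $F$ is nonincreasing in $s$, so $s_k\ge1$ is nondecreasing and (6.6) applies.

Suppose that $(s_k)$ is bounded. Then $\omega_k\asymp t_k^{\theta-1}$ and $s_{k+1}-s_k\asymp\gamma_kt_{k+1}^\theta$. With $\varkappa=(2-\theta)/(\theta-1)$, convexity of $\omega\mapsto\omega^{-\varkappa}$ gives

$$
\omega_{k+1}^{-\varkappa}-\omega_k^{-\varkappa}\le\varkappa\,\omega_{k+1}^{-\varkappa-1}\rho_kt_{k+1}\le C(k+1)^\alpha.
$$

Hence $t_k\ge ck^{-(\alpha+1)/(2-\theta)}$. By the choice of $\theta$, this implies $s_{k+1}-s_k\ge c/k$, contradicting boundedness. ∎

### 6.4 A cycle under the multiplicative rule

We prove Theorem 5.1(ii). The constraints are $s=0$ and $t\le0$, and $x^0=0$. We first prescribe the iterates and then fit an objective to them.

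Choose an integer $N\ge3$ with $\zeta:=\xi^{-(2N-3)/4}\le\beta$, and let $\varepsilon>0$. For $k=jN+i$, with $j\ge0$ and $1\le i\le N$, set $x^k=(s_k,t_k)$, where

$$
s_k=(-1)^j\varepsilon\,\xi^{-j(N-1)},\qquad t_k=\begin{cases}\zeta^{2j},&i=1,\\ \zeta^{2j+1},&i\ge2.\end{cases}
$$

Generate the penalties and multipliers from these points. Note that $E^k=-t_k$. For $k\ge2$, the equality test succeeds exactly when $i=1$, and the inequality test succeeds exactly when $i\in\{1,2\}$. Thus

$$
\rho_{k+N}=\xi^{N-1}\rho_k,\qquad\nu_{k+N}=\xi^{N-2}\nu_k\qquad(k\ge1).
$$

For $k\ge2$, shifting $k$ by $N$ therefore multiplies $\lambda^k-\lambda^{k-1}$ by $-1$, and $\mu^k-\mu^{k-1}$ by $\xi^{-1/2}$. Consequently, $(\lambda^k)_{k\ge1}$ is nonconstant and $2N$-periodic, with $|\lambda^k|\le C\varepsilon$. The sequence $(\mu^k)$ is increasing and bounded, with $\mu^k-\mu^{k-1}\ge c\,\xi^{-j/2}$. Here $c,C$ do not depend on $\varepsilon$.

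For small $\varepsilon$ and all $k,l\ge1$, we claim that

$$
\langle y^k-y^l,\,x^k-x^{k+1}\rangle\ \begin{cases}\ge0,&l\le k,\\ \le0,&l>k.\end{cases} \tag{6.7}
$$

The contribution of the second coordinate has the stated sign. That of the first vanishes unless $k=(j+1)N$. In that case, for $l\ne k$, the first contribution is at most $C\varepsilon^2\xi^{-j(N-1)}$ in absolute value. The second is at least $c\,\zeta^{2j}\xi^{-j/2}=c\,\xi^{-j(N-1)}$ in absolute value. This proves (6.7).

We now use the standard construction of a convex function from cyclically monotone data [18, Theorem 24.8]. Set

$$
c_1=0,\qquad c_{k+1}=c_k+\langle y^k,x^k-x^{k+1}\rangle,\qquad A_l(x)=c_l-\langle y^l,x-x^l\rangle.
$$

By telescoping,

$$
c_{l'}-A_l(x^{l'})=\begin{cases}\displaystyle\sum_{k=l}^{l'-1}\langle y^k-y^l,x^k-x^{k+1}\rangle,&l'\ge l,\\[3mm]\displaystyle-\sum_{k=l'}^{l-1}\langle y^k-y^l,x^k-x^{k+1}\rangle,&l'<l.\end{cases}
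$$

Both expressions are nonnegative by (6.7). Since the $x^k$ and $y^k$ are bounded, the function

$$
f(x)=\max\Big\{\sup_{l\ge1}A_l(x),\ \|x\|-C\Big\}
$$

is convex, Lipschitz and coercive. For large $C$, it satisfies $f(x^k)=c_k$ and $-y^k\in\partial f(x^k)$ for all $k\ge1$.

This inclusion is the optimality condition of the subproblem producing $x^k$. The minimizer is unique, because $\mu^k>0$ makes that subproblem strongly convex near $x^k$. A KKT point exists, since $f$ is finite and coercive and the constraints are linear. ∎

## 7 Conclusions

The two schedules of FS-P-ALM can be chosen independently if the goal is an approximate KKT point. Convergence of the iterates ties them together. Among the schedules considered here, Rockafellar's primal–dual guarantee holds on all convex problems exactly when $\phi_\gamma\asymp\phi$. On smooth problems with polyhedral $f_2$, the exact condition is $\phi=O(\phi_\gamma)$. The time-indexed rule also has a provable advantage over separately triggered multiplicative updates, whose penalties can drift apart.

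Our results do not cover geometric schedules, or schedules whose ratio oscillates. In particular, we do not know whether monotonicity of $\phi_\gamma/\phi$ can be dropped from Theorem 3.1.

## Appendix A. Proof of Theorem 3.2

(i) By Theorem 3.1, we may assume that $\phi_\gamma/\phi\to\infty$. Then $y^k$ converges to a point of $Y^\star$.

Fix $x^\star\in X^\star$, and abbreviate $\tilde z=\tilde z^{k+1}$ and $\tilde r=\tilde r^{k+1}$. Let $v_k$ be the least-norm element of $\partial_x\mathcal L(x^\star,\tilde y)$, and let $s_k=-\langle\tilde\mu,g(x^\star)\rangle\ge0$. Both tend to zero.

Hoffman's bound [10] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities. We apply it to

$$
Y^\star=\{y\in Y:\ 0\in\partial_x\mathcal L(x^\star,y),\ \langle\mu,g(x^\star)\rangle=0\}
$$

and obtain $\operatorname{dist}(\tilde y,Y^\star)\le C(\|v_k\|+s_k)$.

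The directional derivative of $\mathcal L(\cdot,\tilde y)$ at $x^\star$ along $-v_k$ is $-\|v_k\|^2$. Near $x^\star$, the polyhedral function $f_2$ equals its first-order expansion, and the smooth part has a uniformly Lipschitz gradient. Hence there is $\tau>0$ such that, for large $k$,

$$
\mathcal L(x^\star-\tau v_k,\tilde y)\le f_{\rm opt}-s_k-\tfrac\tau2\|v_k\|^2.
$$

For any $y^\star\in Y^\star$, use (2.1) at $z=(x^\star-\tau v_k,y^\star)$. Young's inequality gives

$$
\langle\tilde r,\tilde z-z^\star\rangle\ge s_k+\tfrac\tau4\|v_k\|^2-\tau\|\tilde r_1\|^2.
$$

Twice the left side equals $\|z^k-z^\star\|^2_{M_k}-\|\tilde z-z^\star\|^2_{M_k}-\|\tilde z-z^k\|^2_{M_k}$. Moreover, $\|\tilde z-z^k\|^2_{M_k}\ge\gamma_k\|\tilde r_1\|^2\ge2\tau\|\tilde r_1\|^2$ eventually. Thus

$$
\|\tilde z-z^\star\|^2_{M_k}+c\operatorname{dist}^2(\tilde y,Y^\star)\le\|z^k-z^\star\|^2_{M_k}.
$$

Choose $y^\star$ to attain $b_k:=\min_{y^\star\in Y^\star}\{\|\lambda^k-\lambda^\star\|^2/\rho_k+\|\mu^k-\mu^\star\|^2/\nu_k\}$. Since the penalties are nondecreasing,

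$$
\|x^{k+1}-x^\star\|^2+(1+c)\gamma_kb_{k+1}\le\|x^k-x^\star\|^2+\gamma_kb_k+\eta_k.
$$

Eventually $\gamma_{k+1}\le(1+c)\gamma_k$, so $\|x^k-x^\star\|^2+\gamma_kb_k$ converges. The second term does not depend on $x^\star$. The cluster point argument of Section 4 now shows that $(x^k)$ converges.

(ii) The graph of $T$ is a finite union of polyhedra. By Robinson's theorem [17], $\operatorname{dist}(z,Z^\star)\le C\|r\|$ whenever $r\in T(z)$ is sufficiently small.

Let $\Delta_k$ be the $M_k$-distance from $z^k$ to $Z^\star$. Combining Robinson's bound at $\tilde z^{k+1}$ with (2.2) gives $\Delta_{k+1}\le(1-c)\Delta_k+\eta_k$ and $d_k\le\Delta_k+\eta_k$ for large $k$. Hence $d_k$ is negligible. Since the stepsizes grow at most polynomially, $\sum_k\|z^{k+1}-z^k\|<\infty$. ∎

## Appendix B. Proof of Lemma 6.1

Let $R(u)=\int_0^ue^{-1/v}\,dv$ for $u>0$, and $R(u)=0$ otherwise. This function is convex and $C^\infty$. Its derivatives of every positive order are bounded, and $0\le R'\le1$.

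Put $\theta_j=1/j!$ and $c_1=1$. For $j\ge2$, choose an even $N_j$ so large that $c_j:=\theta_j/(N_j\psi(2N_j))$ satisfies

$$
c_j\le\tfrac14c_{j-1}R(\theta_{j-1}),\qquad N_jc_{j-1}R'(\theta_{j-1})\ge j,\qquad c_jR(\theta_j)N_j\Psi(N_j)\ge2j. \tag{B.1}
$$

The last condition can be met because $\Psi(N)/\psi(2N)\to\infty$. The first implies $\sum_{i>j}c_i\le\frac13c_jR(\theta_j)$, and the second implies $N_j\ge j$.

With $\varsigma_j=(-1)^{\lfloor j/2\rfloor}$, define

$$
Q(q)=\sum_{j\ge1}c_jR(|q|-\theta_j),\qquad P(q)=\sum_{j\ge1}\varsigma_jc_jR(|q|-\theta_j).
$$

These functions have the stated smoothness and satisfy the stated bounds.

Suppose that (6.1) holds from $k_0$ on, with $\omega_k/C\le q_k\le C\omega_k$. We show that, for large $j$,

$$
2\theta_j\le q_k\le\theta_{j-2}\qquad(N_j\le k\le2N_j). \tag{B.2}
$$

*Upper bound.* Suppose that $q_k>\theta_{j-2}$ for some $k\ge N_j$. Since $\omega$ is nonincreasing, $q_i\ge\theta_{j-2}/C^2\ge2\theta_{j-1}$ for $k_0\le i\le N_j$. By (B.1),

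$$
\sum_iQ'(q_i)\ge(N_j-k_0)\,c_{j-1}R'(\theta_{j-1})\ge j/2.
$$

This is impossible for large $j$.

*Lower bound.* We may assume that $q_k\le\theta_{j-1}$. Let $l\in[k_0,k)$ be the last index with $q_l>\theta_{j-1}$, which exists for large $j$. Since $Q'\le2c_j$ on $[0,\theta_{j-1}]$,

$$
\omega_k\ge\omega_l-4CN_j\psi(2N_j)c_j\ge(j/C-4C)\theta_j.
$$

For large $j$, this gives $q_k\ge2\theta_j$ and proves (B.2).

Now let $j$ be odd, so that $\varsigma_{j-1}=\varsigma_j$. On $[2\theta_j,\theta_{j-2}]$, the terms of $P$ with index at most $j-2$ vanish. Therefore, for $N_j\le k\le2N_j$,

$$
\varsigma_jP(q_k)\ge c_jR(\theta_j)-\sum_{i>j}c_i\ge\tfrac23c_jR(\theta_j)\ge\frac{j}{N_j\Psi(N_j)}.
$$

Both signs occur infinitely often among the odd $j$, which proves (6.2). ∎
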